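# When Does One Γ Suffice in Matched Observational Studies with General Treatment Types? Dichotomization, Design, and the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbaum's sensitivity analysis describes hidden bias in a binary treatment by one odds ratio $\Gamma$. For smooth models of a continuous treatment, recent work shows that no common $\Gamma$ is both valid and sharp given the doses, and turns to bounds that require an unidentifiable dose link. We determine when the classical analysis can be kept. We assume that treatments are assigned independently and that every dichotomization of the treatment has odds ratio at most $\Gamma$ between matched individuals.

For real doses with monotone likelihood ratios, consider pair designs that handle partners symmetrically and call the higher dose "treated." Such a design preserves the classical bounds if and only if its matching probabilities obey a triangle inequality. A deterministic design that violates the inequality has worst-case bias exactly $\Gamma^2$.

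For treatments of any type and pairs matched on covariates alone, consider weighting each pair by a dissimilarity between its treatments. The classical test of Fisher's sharp null remains valid, however the "treated" member is chosen from the two treatments, if and only if the dissimilarity is a pseudometric. Validity is asymptotic for the normal approximation, provided no pair dominates, and holds in finite samples for a mixture version. With iid pairs of conditionally iid individuals, some dichotomized test is consistent whenever any valid test is, although dichotomization can lose an arbitrarily large factor in Bahadur-Rosenbaum efficiency.

## 1 Introduction

### 1.1 Background: Sensitivity Analysis with Binary and Non-Binary Treatments

Matching adjusts for measured confounders, and a sensitivity analysis asks how much unmeasured confounding a finding can withstand. For a binary treatment, the analysis of Rosenbaum (1987, 2002) lets matched individuals differ in their odds of treatment by a factor of at most $\Gamma$. This number has the same meaning in every study. It also supports a theory of robustness, built on design sensitivity (Rosenbaum, 2004) and Bahadur-Rosenbaum efficiency (Rosenbaum, 2015).

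For doses, the standard model bounds the bias in a pair by $\exp\{\gamma|\phi(z)-\phi(z')|\}$, where $z,z'$ are the two doses and $\phi$ is a dose link (Rosenbaum, 1989; Gastwirth et al., 1998). Heng, Chiu and Kang (2024), henceforth HCK, develop design sensitivity, efficiency and adaptive tests for pairs under this model. Zhang et al. (2024) and Zhang and Heng (2024) treat larger matched sets. Outside matching, Dalal and Tchetgen Tchetgen (2025) likewise bound an odds ratio for every two doses. These analyses need a link or a sensitivity function, which the data cannot identify.

### 1.2 Motivation: Which Single-Γ Analyses of Doses Are Valid?

Investigators often avoid choosing a link. They split the dose at a cutpoint, call the higher dose in each pair "treated," or keep only pairs with distant doses (Baiocchi et al., 2010). They then report the classical $\Gamma$.

Heng et al. (2023) and HCK (Theorem 3.1) raise a basic objection. Under a smooth model, the bias given the two doses must vary with those doses, so no common $\Gamma$ is valid and sharp for all pairs. A common bound that holds given the doses must be as large as the worst dose-specific bound.

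An analysis that discards the dose values, however, need not condition on them. The objection therefore leaves open which of these practices are sound and how wrong the others are. We answer both questions. Our assumption on hidden bias is exactly what is needed for the classical bounds to hold after every dichotomization.

### 1.3 Our Contributions: A Link-Free Theory for Binary and Non-Binary Treatments

Throughout, treatments are independent, and each dichotomization has odds ratio at most $\Gamma$ between matched individuals.

- First, we show that a weighted comparison of two treatments is guaranteed to have bias at most $\Gamma$ exactly when the weights obey a triangle inequality (Theorem 3.2). One version covers real doses with monotone likelihood ratios. The other covers arbitrary treatments and all rules for labeling one member as treated. The conclusion holds although dose-specific biases may approach $\Gamma^2$.

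- Second, for real doses with monotone likelihood ratios, we characterize the symmetric pair designs that label the higher dose and preserve the classical bounds. For deterministic designs of this kind, the worst-case bias is either $\Gamma$ or $\Gamma^2$ (Theorem 3.4). Splitting at the sample median preserves $\Gamma$, whereas requiring a minimum dose gap or dropping the middle doses squares it.

- Third, we show that the classical multiple-control model holds exactly when the highest dose in each covariate-matched set is called treated. The sets may have any size (Corollary 3.6).

- Fourth, for covariate-matched pairs, we show that pseudometrics are exactly the dose weights under which the classical test stays valid for every labeling rule. We give asymptotic and finite-sample tests, with their design sensitivity and the exact slope of the latter (Theorems 4.1 and 4.2).

- Fifth, under iid sampling, we show that suitably chosen dichotomized tests lose no design sensitivity, but can lose any factor in efficiency (Theorem 4.3).

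The closest precedents for the first result concern ordinal data. Our least favorable distributions follow the proportional odds model (McCullagh, 1980). When the weight is the dose gap, our inequality is a sum of cutpoint inequalities, in the spirit of the Mantel-Haenszel estimator of Liu and Agresti (1996). With constant weights, it bounds the generalized odds ratio of Agresti (1980); Agresti and Kateri (2017) study related measures in cumulative link models. To our knowledge, the characterization by the triangle inequality is new. Its proof rests on a Poisson process identity.

## 2 Review

### 2.1 Matched Observational Studies

Individual $j=1,\dots,N$ has covariates $\mathbf x_j$, a real outcome $Y_j$, and a treatment $Z_j$ in a standard Borel space $\mathcal S$. The treatment may thus be categorical, continuous, a vector or a trajectory. All sets and functions below are measurable.

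Let $\mathcal F$ collect the covariates, unmeasured confounders and potential outcomes. **Given $\mathcal F$, the treatments are assumed independent**, with laws $P_1,\dots,P_N$. Probabilities are conditional on $\mathcal F$, except in power calculations. Under Fisher's sharp null $H_0$, the outcomes are fixed by $\mathcal F$. A specified additive effect is tested by first subtracting it from the outcomes.

### 2.2 Sensitivity Analysis Framework in Matched Observational Studies

Fix $1<\Gamma<\infty$ and put $p=\Gamma/(1+\Gamma)$. Suppose that one member of each of $I$ pairs is labeled treated. Let $B_i$ indicate that the labeled member of pair $i$ is the one with the larger outcome, with ties broken by index. The *classical Rosenbaum bounds* are

$$1-p\le P(B_i=1\mid \text{the pairs and the other labels})\le p. \tag{1}$$

For a sign-score statistic $\sum_i q_iB_i$ with scores $q_i\ge0$ and observed value $t$, the classical worst-case $p$-value is $P(\sum_i q_iB_i^+\ge t)$, where the $B_i^+$ are iid Bernoulli$(p)$.

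The dose model used by HCK gives $Z$ a density or mass function

$$f(z\mid\mathbf x,u)\propto\eta(z,\mathbf x)\exp\{\gamma\phi(z)u\},\qquad u\in[0,1], \tag{2}$$

with $\phi$ known and monotone. We do not assume (2).

### 2.3 Design Sensitivity and Bahadur-Rosenbaum Efficiency

Under a fixed alternative, a test has *design sensitivity* $\Gamma_*$ if its power tends to one for $\Gamma<\Gamma_*$ and to zero for $\Gamma>\Gamma_*$. Its *exact slope* $\Upsilon$ is the limit of $-2I^{-1}\log(p\text{-value})$. The ratio of two slopes is the Bahadur-Rosenbaum relative efficiency.

## 3 A Link-Free Framework for Matched Observational Studies under General Treatments

All proofs are in Appendix A.

### 3.1 A Sensitivity Parameter for Any Treatment Type

**Definition 3.1 (Largest Odds Ratio of a Dichotomization).** For laws $P,Q$ on $\mathcal S$, let $\Gamma(P,Q)$ be the smallest $C\ge1$ such that

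$$P(A)Q(A^c)\le C\,P(A^c)Q(A)\quad\text{for every }A\subseteq\mathcal S. \tag{3}$$

If there is no such $C$, put $\Gamma(P,Q)=\infty$.

**Condition 1.** Matched individuals $j$ and $k$ satisfy $\Gamma(P_j,P_k)\le\Gamma$.

For a binary treatment, Condition 1 is Rosenbaum's model. In general, it says that his model holds for $\mathbb 1\{Z\in A\}$, whichever $A$ is chosen. It involves no dose scale, survives any transformation or coarsening of the treatment, and allows any number of confounders and interactions.

Call $P,Q$ *ordered* if $\mathcal S\subseteq\mathbb R$ and $dP/dQ$ has a monotone version. Individuals with equal covariates are ordered under (2). For ordered laws, it suffices to check (3) on half-lines (Lemma S1).

Condition 1 is strictly weaker than a bound of $\Gamma$ on the odds ratio for every two doses. For example, take (2) on $[0,1]$ with $\phi(z)=z$ and $\eta=e^{-\gamma z/2}$. Individuals with $u=1$ and $u=0$ have odds ratio $e^{\gamma/2}$ at every interior cutpoint (Lemma S2). Their dose-specific odds ratios reach its square, $e^\gamma$.

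### 3.2 A Positive Result: The Triangle Inequality Characterizes Validity

Let $Z\sim P$ and $Z'\sim Q$ be independent. Think of $w(z,z')\ge0$ as the chance that a pair with treatments $(z,z')$ is used and its first member is labeled treated. The classical bound for that pair reads

$$E\,w(Z,Z')\le\Gamma\,E\,w(Z',Z). \tag{4}$$

A *dissimilarity* is a symmetric function $d:\mathcal S^2\to[0,\infty)$ with $d(z,z)=0$. It is a *pseudometric* if $d(a,c)\le d(a,b)+d(b,c)$ for all $a,b,c$. A *labeling rule* is a function $\sigma:\mathcal S^2\to[0,1]$ with $\sigma(z,z')+\sigma(z',z)=1$.

**Theorem 3.2 (Triangle Characterization).**

(a) *Let $\mathcal S\subseteq\mathbb R$, and let $w:\mathcal S^2\to[0,\infty)$ vanish when $z\le z'$. Then (4) holds for all ordered $P,Q$ with $\Gamma(P,Q)\le\Gamma$ if and only if*

$$w(c,a)\le w(c,b)+w(b,a)\quad\text{for all }a<b<c\text{ in }\mathcal S. \tag{5}$$

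(b) *Let $\mathcal S$ be arbitrary and let $d$ be a dissimilarity. Then (4) holds with $w=d\sigma$, for every labeling rule $\sigma$ and all $P,Q$ with $\Gamma(P,Q)\le\Gamma$, if and only if $d$ is a pseudometric.*

For intuition, take three doses $a<b<c$ with $P=(1,2,4)/7$ and $Q=(4,2,1)/7$. Both cutpoints have odds ratio $8$. Adjacent doses have odds ratio $4$, and the extreme doses have odds ratio $16$. Direct calculation gives

$$8\,E\,w(Z',Z)-E\,w(Z,Z')=\tfrac{8}{49}\{w(c,b)+w(b,a)-w(c,a)\}.$$

The close pairs offset the excess bias of the distant pairs exactly when (5) holds. Lemma S2 extends this identity to a continuum of doses. One side of (4) becomes a single step from the first point of a Poisson process to its last, and the other becomes the path through all its points.

Theorem 3.2 is not a mere sum of the inequalities (3), because it needs independence. If $(Z,Z')$ is uniform on $\{(2,1),(3,2),(1,3)\}$, then every dichotomization is unbiased, yet $P(Z>Z')=2/3$. The theorem is also consistent with HCK's Theorem 3.1, which concerns bounds given the dose values.

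### 3.3 Matching Designs: Preserving or Squaring the Hidden Bias

We now allow the matching to depend on everyone's treatments. A *pair design* is a possibly randomized rule that examines the covariates and treatments and returns a report $R$. The report consists of a matching, that is, a set of disjoint pairs, together with a label "treated" on one member of each pair. Individuals may be left out. Let $\pi_r(\mathbf z)$ be the chance of report $r$ when the treatments are $\mathbf z$.

For a pair $\{j,k\}$ of $r$ in which $j$ is labeled, let $r^{jk}$ be the report with that label moved to $k$. Let $\mathbf z^{jk}$ be $\mathbf z$ with coordinates $j$ and $k$ exchanged. We use three terms.

- The design is *symmetric* if $\pi_{r^{jk}}(\mathbf z)=\pi_r(\mathbf z^{jk})$ always. This holds for covariate-matched pairs that are screened and labeled by their treatments. It also holds for exact matching by a rule that handles individuals with equal covariates alike. Pimentel and Huang (2024) discuss the failure of such invariance under inexact matching.
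- It is a *higher-dose design* if $\mathcal S\subseteq\mathbb R$ and the labeled member always has the strictly higher dose.
- A *section* is a function $w(z,z')$ obtained from $\pi_r$ by setting $(z_j,z_k)=(z,z')$ for such a pair and fixing the other coordinates.

**Definition 3.3 (Effective Bias).** The effective bias $\Gamma_{\rm eff}$ of a higher-dose design is the supremum of $P(R=r)/P(R=r^{jk})$. The supremum is over reports $r$, their pairs $\{j,k\}$, and all laws $P_1,\dots,P_N$ such that $P(R=r)>0$ and every pair of $r$ is ordered and satisfies Condition 1.

Thus $\Gamma_{\rm eff}$ is the smallest parameter at which (1) is guaranteed.

**Theorem 3.4 (Preservation or Squaring).** *Consider a symmetric higher-dose design that can form at least one pair.*

(a) $\Gamma\le\Gamma_{\rm eff}\le\Gamma^2$.

(b) $\Gamma_{\rm eff}=\Gamma$ *if and only if every section satisfies (5).*

(c) *If some section has $w(c,a)>0$ and $w(c,b)=w(b,a)=0$ for some $a<b<c$, then $\Gamma_{\rm eff}=\Gamma^2$. In particular, a deterministic design has $\Gamma_{\rm eff}\in\{\Gamma,\Gamma^2\}$.*

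**Theorem 3.5 (Finite-Sample Validity of the Classical Analysis).** *Consider a symmetric design. Condition on a matching of positive probability whose pairs all satisfy Condition 1. Suppose that either*

(i) *it is a higher-dose design, its sections satisfy (5), and the matched pairs are ordered; or*

(ii) *$w(z,z')+w(z',z)$ is a pseudometric for every section $w$.*

*Then, under $H_0$, the bounds (1) hold and $(B_1,\dots,B_I)$ is stochastically dominated by $(B_1^+,\dots,B_I^+)$. Hence the classical worst-case $p$-value is valid for all nonnegative scores determined by the outcomes, covariates and matching. Without (i) or (ii), these conclusions hold with $\Gamma^2$ in place of $\Gamma$.*

The domination is joint, so it also covers the adaptive combinations of Rosenbaum (2012). Scores that use the dose values are treated in Section 4.

### 3.4 Examples and Consequences for Study Design

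Table 1 classifies common designs. In rows 2, 3 and 5, the two groups are paired at random within strata of equal covariates. In rows 4 and 5, $\mathcal S$ is an interval that is longer than $\delta$ and contains $t<t'$ in its interior.

**Table 1.** Effective bias of common higher-dose designs.

| | Design | Section, up to a constant | $\Gamma_{\rm eff}$ |
|---|---|---|---|
| 1 | Match on covariates and drop pairs with tied doses | $\mathbb 1\{z>z'\}$ | $\Gamma$ |
| 2 | Split at a fixed cutpoint $t$ | $\mathbb 1\{z>t\ge z'\}$ | $\Gamma$ |
| 3 | Split each stratum at its sample median | $\mathbb 1\{\kappa(z)>\kappa(z')\}$ | $\Gamma$ |
| 4 | Match on covariates and keep gaps above $\delta>0$ | $\mathbb 1\{z-z'>\delta\}$ | $\Gamma^2$ |
| 5 | Compare doses above $t'$ with doses below $t$ | $\mathbb 1\{z>t',\ z'<t\}$ | $\Gamma^2$ |

In row 3, strata have even size and are dropped if their two middle doses tie. Among the other members of the stratum, let $t_-$ be the largest unlabeled dose and $t_+$ the smallest labeled dose ($\mp\infty$ if there are none). The section vanishes unless $t_-<t_+$, in which case $\kappa$ clips the dose to $[t_-,t_+]$. Rows 1–3 satisfy (ii) of Theorem 3.5, so their validity needs no monotone likelihood ratio.

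The squaring has a direct effect on tests. In row 4, give every pair the three-point laws of Appendix A.2, which have the form (2), and give the larger outcome to the member inclined to higher doses. For any $\Gamma'<\Gamma^2$, these laws can be chosen so that the classical sign test at $\Gamma'$ rejects a true $H_0$ with probability tending to one.

Theorem 3.2 also applies beyond pairs.

**Corollary 3.6 (Matched Sets of Any Size).** *Let doses be real, let disjoint sets be formed from covariates alone, and let any two members of a set satisfy Condition 1. Label the highest dose in each set, and drop sets in which it is tied. Given the retained sets, the labels are independent across sets. Member $j$ of a set is labeled with probability $\Gamma^{u_j}/\sum_k\Gamma^{u_k}$ for some $u_k\in[0,1]$.*

This is the classical model for one treated individual and several controls. Tests of $H_0$ developed for it, such as those of Gastwirth et al. (2000), therefore keep their guarantees for any outcome type.

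The next result addresses the trade-off in strengthening an instrument discussed by Heng et al. (2023) and HCK (Appendix D.6). Think of $m(z)$ as the uptake rate at encouragement dose $z$.

**Corollary 3.7 (A Limit on Strengthening).** *Let $Z,Z'$ be iid, real and nonconstant, and let $m$ be bounded and nondecreasing. Let $w\ge0$ be bounded, vanish for $z\le z'$, satisfy (5), and have $E\,w(Z,Z')>0$. Then*

$$\frac{E[w(Z,Z')\{m(Z)-m(Z')\}]}{E\,w(Z,Z')}\le\sup_A\big[E\{m(Z)\mid Z\in A\}-E\{m(Z)\mid Z\notin A\}\big],$$

*where $A$ ranges over upper half-lines with $0<P(Z\in A)<1$.*

So a rule for screening covariate-matched pairs cannot both preserve $\Gamma$ and produce a stronger instrument than the best dichotomization.

## 4 Dose-Weighted Tests under General Treatment Types

### 4.1 Methodology and Properties

In this section, the pairs $(i1,i2)$ are formed from covariates alone. Choose a dissimilarity $d$ and a labeling rule that takes values in $\{0,1\}$ wherever $d>0$. Let the scores $q_i\ge0$ depend on the outcomes and covariates, and put

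$$W_i=q_i\,d(Z_{i1},Z_{i2}).$$

The classical analysis treats the $W_i$ as fixed and uses the same $\Gamma$ for every pair. At level $\alpha<1/2$, it rejects when

$$\sum_i W_i(B_i-p)>\Phi^{-1}(1-\alpha)\Big\{p(1-p)\sum_i W_i^2\Big\}^{1/2}. \tag{6}$$

Its usual justification fails here, because $P(B_i=1\mid W_i)$ can exceed $p$. We also consider

$$M_\lambda=\prod_{i=1}^I\frac{e^{\lambda W_iB_i}}{1-p+pe^{\lambda W_i}},\qquad M=\int_0^\infty M_\lambda e^{-\lambda}\,d\lambda,\qquad \widehat p=\min(1,1/M). \tag{7}$$

Howard and Pimentel (2021) use products of this form for binary treatments. The integral is the method of mixtures (Robbins, 1970).

**Theorem 4.1 (Type I Error Rate of Dose-Weighted Tests).** *Suppose that $H_0$ holds, every pair satisfies Condition 1, and $d$ is a pseudometric.*

(a) *$P(\widehat p\le\alpha)\le\alpha$ for every $I$.*

(b) *If $W_i\le b_I$ for constants with $b_I^2/\sum_iE(W_i^2)\to0$, then the rejection probability of (6) has limit superior at most $\alpha$.*

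*Conversely, let $d$ be a dissimilarity that is not a pseudometric. Then there are a labeling rule and iid pairs satisfying $H_0$ and Condition 1 for which both tests, with $q_i=1$, reject with probability tending to one.*

Valid choices include $|\kappa(z)-\kappa(z')|$ for any fixed transformation $\kappa$, any norm of the difference between exposure vectors, and the edit distance between treatment histories. On an interval, the power $|z-z'|^r$ with $r>0$ is valid exactly when $r\le1$.

**Theorem 4.2 (Design Sensitivity and Efficiency Formulas).** *Suppose that $\max_{i\le I}|W_i-W_i^*|\to0$ almost surely, where the $(W_i^*,B_i)$ are iid, $W_i^*\ge0$ is bounded, and $E\{W_1^*(1-B_1)\}>0$. Then both tests have design sensitivity*

$$\Gamma_*=\frac{E(W_1^*B_1)}{E\{W_1^*(1-B_1)\}},$$

*and $\widehat p$ has exact slope*

$$\Upsilon=2\sup_{\lambda\ge0}E\big[\lambda W_1^*B_1-\log(1-p+pe^{\lambda W_1^*})\big]. \tag{8}$$

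For bounded $d$, the Glivenko-Cantelli theorem gives the required approximation when $q_i$ is a Lipschitz function of the normalized rank of $|Y_{i1}-Y_{i2}|$. These formulas have the form given by Rosenbaum (2004, 2015) for binary treatments. What is new is that the tests they describe are valid for general treatments.

### 4.2 The Cost of Dichotomization: Consistency Versus Efficiency

Suppose that pairs are iid and that, given a pair's common covariate $\mathbf x$, its two observations $(Z,Y)$ are iid. Let $P_{\mathbf x,y}$ be the law of $Z$ given $\mathbf x$ and $Y=y$, and put

$$\Gamma^\dagger=\operatorname{ess\,sup}\ \Gamma(P_{\mathbf x,Y_{11}},P_{\mathbf x,Y_{12}}).$$

A *dichotomized test* uses $d(z,z')=|\mathbb 1_A(z)-\mathbb 1_A(z')|$ for one set $A$, and labels the member whose treatment lies in $A$.

**Theorem 4.3 (What Dichotomization Loses).**

(a) *If $\Gamma\ge\Gamma^\dagger$, then every test with level $\alpha$ under $H_0$ and Condition 1 has power at most $\alpha$. If $\Gamma<\Gamma^\dagger$, then some dichotomized test (6), with scores in $\{0,1\}$, has power tending to one.*

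(b) *For every $\Gamma>1$ and $C<\infty$, there are an alternative with ordinal doses and binary outcomes, and an increasing $\kappa$, with the following property. With scores $q_i=|Y_{i1}-Y_{i2}|$, the slope (8) for $d=|\kappa(z)-\kappa(z')|$ exceeds $C$ times the slope of every dichotomized test.*

The test in (a) depends on the alternative and on $\Gamma$. Under Condition 1, then, dose weights cannot enlarge the range of $\Gamma$ over which an effect is detectable, but they can greatly increase the rate at which evidence accumulates. The example in (b) resembles those showing logarithmic losses from quantization in hypothesis testing (Pensia et al., 2024).

## 5 Discussion: Extensions and Future Directions

The results suggest a practical rule. An investigator who accepts a bound of $\Gamma$ for every dichotomization may use the classical analysis after matching on covariates or splitting at the median. After any other symmetric pair design, the same analysis, with dose-free scores, is valid at $\Gamma^2$. The median split gives up no total dose separation: among complete pairings of a stratum, the sum of the gaps is at most the upper-half sum minus the lower-half sum, and the median split attains this.

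Our parameter differs from HCK's $\gamma$ and $\overline\Gamma$, and we do not claim greater power when their link is known. Condition 1 also forces bounded likelihood ratios, so normally distributed doses with a mean shift must first be clipped or grouped.

Several questions remain. The effective bias restricts only individuals who are matched to each other, and restrictions across a whole stratum might reduce it for some designs. Section 4 does not cover weights based on sample ranks of dose gaps, or dose weighting after dose-dependent matching. We also do not treat null hypotheses about average effects.

## Appendix A: Proofs

### A.1: Three Lemmas

Put $L=\log\Gamma$ and $G_\Gamma(v)=v/\{v+\Gamma(1-v)\}$. The function $G_\Gamma$ is convex and increasing on $[0,1]$.

**Lemma S1.**

(i) *$\Gamma(P,Q)\le\Gamma$ if and only if $P(A)\ge G_\Gamma\{Q(A)\}$ for all $A$. In that case $P$ and $Q$ are equivalent, and $\ell=dP/dQ$ can be taken in $[1/\Gamma,\Gamma]$.*

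(ii) *Let $\mathcal S\subseteq\mathbb R$, and let $\ell=dP/dQ$ exist and be nondecreasing. Let $h$ be the quantile function of $Q$. Let $V$ have density $g=\ell\circ h$ on $(0,1)$ and distribution function $G$. Then $h(V)\sim P$, and the following are equivalent: $\Gamma(P,Q)\le\Gamma$; (3) holds with $C=\Gamma$ for half-lines; $G\ge G_\Gamma$.*

*Proof.* (i) Inequality (3) for $A^c$, with $C=\Gamma$, rearranges to $P(A)\ge G_\Gamma\{Q(A)\}$. Since $G_\Gamma(v)\ge v/\Gamma$, we get $P\ge Q/\Gamma$. Taking complements in (3) shows that $\Gamma(P,Q)=\Gamma(Q,P)$, so also $Q\ge P/\Gamma$.

(ii) The map $h$ sends the uniform law to $Q$, so $P\{h(V)\in A\}=\int_A\ell\,dQ=P(A)$. The first condition clearly implies the second.

Assume the second. Fix $v\in(0,1)$ and put $z=h(v)$. Then $v$ lies between $Q((-\infty,z))$ and $Q((-\infty,z])$, and $G$ is affine between these two points. Its values at them are $P((-\infty,z))$ and $P((-\infty,z])$, so $G\ge G_\Gamma$ at both. Convexity of $G_\Gamma$ gives $G(v)\ge G_\Gamma(v)$.

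Assume the third. The set $h^{-1}(A)$ has Lebesgue measure $Q(A)$, and $g$ is nondecreasing. Hence $P(A)=\int_{h^{-1}(A)}g\ge G\{Q(A)\}\ge G_\Gamma\{Q(A)\}$, and (i) applies. ∎

**Lemma S2 (Poisson Identity).** *Let $S,S'$ be independent on $[0,L]$, with densities $e^s/(\Gamma-1)$ and $\Gamma e^{-s}/(\Gamma-1)$. Their laws are ordered and have odds ratio $\Gamma$ at every interior cutpoint. Let $s_1<\dots<s_n$ be the points of a unit-rate Poisson process on $[0,L]$. For every bounded $D$,*

$$
\begin{aligned}
&\Gamma\,E[D(S,S');\,S<S']-E[D(S',S);\,S'<S]\\
&\qquad=\frac{\Gamma^2}{(\Gamma-1)^2}\,E\Big[\sum_{k=1}^{n-1}D(s_k,s_{k+1})-D(s_1,s_n);\ n\ge2\Big].
\end{aligned}\tag{S1}
$$

*Proof.* The likelihood ratio $e^{2s}/\Gamma$ is increasing. The odds of $S>s$ are $(\Gamma-e^s)/(e^s-1)$, and the odds of $S'>s$ are that quantity divided by $\Gamma$.

Multiplying the two densities shows that the left side of (S1) equals

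$$\frac{\Gamma^2}{(\Gamma-1)^2}\iint_{0<s<t<L}D(s,t)\big\{e^{-(t-s)}-e^{-s}e^{-(L-t)}\big\}\,ds\,dt.$$

By the Mecke formula (Last and Penrose, 2017, Chapter 4), pairs of Poisson points $s<t$ with no other point in a set $J(s,t)$ have intensity $e^{-|J(s,t)|}\,ds\,dt$, where $|J|$ is Lebesgue measure. For $J=(s,t)$, these are the consecutive pairs, with intensity $e^{-(t-s)}$. For $J=[0,s)\cup(t,L]$, the only such pair is $(s_1,s_n)$, with intensity $e^{-s}e^{-(L-t)}$. This gives (S1). ∎

The next lemma shows that these two laws are least favorable. The reduction is related to Blackwell's (1953) comparison of experiments. Its extreme-point step is a finite version of an argument of Kleiner et al. (2021), and we give it in full.

**Lemma S3.** *Let $V'$ be uniform on $(0,1)$. Let $V$ be independent of $V'$, with a nondecreasing density $g$ on $(0,1)$ and distribution function $G\ge G_\Gamma$. Let $D\ge0$ be bounded, with $D(x,z)\le D(x,y)+D(y,z)$ for almost all $x<y<z$. Then*

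$$\Lambda(G):=\Gamma\,E[D(V,V');\,V<V']-E[D(V',V);\,V'<V]\ge0.$$

*Proof.* *Step 1: discretization.* The functional $\Lambda$ is affine in $G$ and continuous in $g\in L^1$. Replace $g$ by its averages over $K$ equal cells. These converge to $g$ in $L^1$ as $K\to\infty$. The new distribution function is the linear interpolant of the convex function $G$, so it is convex and at least $G$.

It therefore suffices to treat the set $\mathcal G$ of convex functions that are affine on each cell and satisfy $G(0)=0$, $G(1)=1$ and $G\ge G_\Gamma$. These are distribution functions. The set $\mathcal G$ is compact, convex and finite-dimensional, so $\Lambda$ attains its minimum at an extreme point.

*Step 2: extreme points.* Let $G$ be extreme, with knots $0=v_0<\dots<v_r=1$ chosen so that the slope strictly increases at each interior knot. Suppose that $G(v_k)>G_\Gamma(v_k)$ at an interior knot. Change $G(v_k)$ by $\pm\epsilon$, keep the other knot values, and interpolate linearly.

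For small $\epsilon$, both resulting functions are convex. Both dominate $G_\Gamma$ at the knots, and hence everywhere, because $G_\Gamma$ is convex. Their average is $G$, which contradicts extremality. Thus $G=G_\Gamma$ at every knot.

*Step 3: reduction to Lemma S2.* Let $J_k=(v_{k-1},v_k]$. Given the pieces in which they fall, $V$ and $V'$ are independent and uniform on those pieces. By symmetry, the event that they share a piece contributes equally to the two expectations in $\Lambda$. Its contribution to $\Lambda$ is therefore nonnegative.

For $k<l$, let $\bar D(k,l)$ be the average of $D$ over $J_k\times J_l$, and put $\bar D(k,k)=0$. Averaging the triangle inequality gives

$$\bar D(k,m)\le\bar D(k,l)+\bar D(l,m)\qquad(k\le l\le m).$$

Let $F$ be the distribution function of $S'$, and let $\iota(s)$ index the piece containing $F(s)$. Then $F(S')$ is uniform. Since every cutpoint has odds ratio $\Gamma$, the variable $F(S)$ has distribution function $G_\Gamma$. By Step 2, $(\iota(S),\iota(S'))$ has the law of the piece indices of $(V,V')$.

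The rest of $\Lambda(G)$ is therefore the left side of (S1) for the function $\bar D(\iota(s),\iota(t))$. Since $\iota$ is nondecreasing, the triangle inequality makes the bracket in (S1) nonnegative for every configuration of points. ∎

### A.2: Proof of Theorem 3.2

Truncation from above preserves the triangle inequalities. By monotone convergence, we may assume that $w$ or $d$ is bounded when proving sufficiency. With $\ell=dP/dQ$,

$$
\begin{aligned}
E\,w(Z,Z')&=\iint w(z,z')\,\ell(z)\,dQ(z)\,dQ(z'),\\
E\,w(Z',Z)&=\iint w(z,z')\,\ell(z')\,dQ(z)\,dQ(z').
\end{aligned}\tag{S2}
$$

*Sufficiency in (a).* If $\ell$ is nonincreasing, then (S2) gives (4), because $w$ vanishes unless $z>z'$. If $\ell$ is nondecreasing, Lemma S1 represents $(Z,Z')$ as $(h(V),h(V'))$ with $G\ge G_\Gamma$. For $v<v'$, put $D(v,v')=w(h(v'),h(v))$. The triangle inequality for $D$ follows from (5) when the three doses are distinct, and is immediate otherwise. Lemma S3 gives (4).

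*Sufficiency in (b).* Symmetrize (S2), using the symmetry of $d$ and $\sigma(z,z')+\sigma(z',z)=1$. This gives

$$
\begin{aligned}
E\,w(Z,Z')&\le\tfrac12\iint d(z,z')\max\{\ell(z),\ell(z')\}\,dQ\,dQ,\\
E\,w(Z',Z)&\ge\tfrac12\iint d(z,z')\min\{\ell(z),\ell(z')\}\,dQ\,dQ.
\end{aligned}
$$

The region $\ell(z)=\ell(z')$ contributes equally to the two right sides. It remains to prove

$$E[d(Z,Z');\,\ell(Z)>\ell(Z')]\le\Gamma\,E[d(Z,Z');\,\ell(Z)<\ell(Z')].\tag{S3}$$

Let $K_a$ be a regular conditional law of $Z'$ given $\ell(Z')=a$. Because $dP=\ell\,dQ$, it is also the conditional law of $Z$ given $\ell(Z)=a$. Put

$$\widetilde w(a,b)=\mathbb 1\{a>b\}\iint d(z,z')\,dK_a(z)\,dK_b(z').$$

Integrating the triangle inequality for $d$ shows that $\widetilde w$ satisfies (5). The real variables $\ell(Z)$ and $\ell(Z')$ have the increasing likelihood ratio $a\mapsto a$, and their laws inherit (3). Part (a), applied to them and to $\widetilde w$, is (S3).

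*Necessity in (a).* Suppose that (5) fails at $a<b<c$. Fix $0<\epsilon<L/2$. Let $h_\epsilon$ map the intervals $[0,\epsilon]$, $(\epsilon,L-\epsilon)$ and $[L-\epsilon,L]$ to $a$, $b$ and $c$. We call the laws of $Z=h_\epsilon(S)$ and $Z'=h_\epsilon(S')$ the *three-point laws*. They are ordered, and Lemmas S1 and S2 give $\Gamma(P,Q)=\Gamma$.

Apply (S1) with $D(s,t)=w(h_\epsilon(t),h_\epsilon(s))$. If all three intervals contain a Poisson point, the bracket equals $w(b,a)+w(c,b)-w(c,a)<0$. Otherwise it is zero. The first event has positive probability, so (4) fails.

*Necessity in (b).* Suppose that $d(a,c)>d(a,b)+d(b,c)$. The three points are then distinct. Since $\mathcal S$ is standard Borel, it has a measurable linear order in which $a\prec b\prec c$. Let $\sigma$ label the higher treatment in this order, with value $1/2$ on the diagonal. The preceding calculation applies to $w=d\sigma$. ∎

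### A.3: Proofs of Theorems 3.4 and 3.5

Let $w$ be the section of $\pi_r$ at the realized treatments of the individuals other than $j$ and $k$. By symmetry of the design,

$$P(R=r)=E\,w(Z_j,Z_k),\qquad P(R=r^{jk})=E\,w(Z_k,Z_j).$$

The random function $w$ is independent of $(Z_j,Z_k)$, so we may condition on it. By (S2) and $1/\Gamma\le\ell\le\Gamma$, we always have $P(R=r)\le\Gamma^2P(R=r^{jk})$.

Under (i) of Theorem 3.5, Theorem 3.2(a) improves the factor to $\Gamma$. Under (ii), Theorem 3.2(b) does so. To see this, put $d(z,z')=w(z,z')+w(z',z)$, and take $\sigma=w/d$ where $d>0$ and $\sigma=1/2$ elsewhere.

*Proof of Theorem 3.5.* These inequalities, applied to both labelings of a pair, give (1). Averaging over the later labels gives $P(B_i=1\mid B_1,\dots,B_{i-1})\le p$, given the matching. Generate the $B_i$ in sequence by comparing iid uniform variables $U_i$ with these conditional probabilities. Then $B_i\le B_i^+:=\mathbb 1\{U_i\le p\}$ for every $i$. Under $H_0$, the scores are fixed given the matching, so the $p$-value is valid. The same argument applies with $\Gamma^2$. ∎

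*Proof of Theorem 3.4.* The upper bound in (a) and sufficiency in (b) were proved above. For the remaining claims, take a section $w$ of some $\pi_r$ that is not identically zero. Let $\mathbf z^\circ$ be the fixed doses of the other individuals. In every other pair of $r$, these doses are distinct and the labeled member has the higher one.

Give each unmatched individual the constant dose specified by $\mathbf z^\circ$. In each other pair, give both members the uniform law on that pair's two doses. Those pairs are ordered and satisfy Condition 1. Under $r$ or $r^{jk}$, their labels force their doses to equal $\mathbf z^\circ$, an event of probability $4^{-(I-1)}$. Hence, for any laws of $Z_j$ and $Z_k$ with $E\,w(Z_j,Z_k)>0$,

$$\frac{P(R=r)}{P(R=r^{jk})}=\frac{E\,w(Z_j,Z_k)}{E\,w(Z_k,Z_j)}.\tag{S4}$$

Choose $a<c$ with $w(c,a)>0$. Laws on $\{a,c\}$ with odds ratio $\Gamma$ make (S4) equal to $\Gamma$, which proves (a). If $w$ violates (5), the three-point laws make (S4) exceed $\Gamma$, which proves (b).

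Under the hypothesis of (c), the three-point laws make (S4) equal to

$$\frac{P(\{c\})}{P(\{a\})}\cdot\frac{Q(\{a\})}{Q(\{c\})}=e^{L-\epsilon}\cdot e^{L-\epsilon}=\Gamma^2e^{-2\epsilon}.$$

Let $\epsilon\downarrow0$. Finally, a section with values in $\{0,1\}$ can violate (5) only as described in (c). ∎

### A.4: Proofs of Corollaries 3.6 and 3.7

*Proof of Corollary 3.6.* Each set is retained and labeled using only its own doses, which gives independence. Fix two members $j,k$ of a set, and condition on the largest dose $t$ of the other members, with $t=-\infty$ for a pair. Put $\kappa(z)=\max(z,t)$. Member $j$ is labeled exactly when $\kappa(Z_j)>\kappa(Z_k)$, and likewise for $k$.

The function $\mathbb 1\{\kappa(z)\ne\kappa(z')\}$ is a pseudometric. By Theorem 3.2(b) and averaging over $t$, the chance $\theta_j$ that $j$ is labeled satisfies $\theta_j\le\Gamma\theta_k$. For a set that is retained with positive probability, take $u_j=\log(\theta_j/\min_k\theta_k)/L\in[0,1]$. ∎

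*Proof of Corollary 3.7.* Let $s$ be the supremum. If $s=0$, then $m(Z)$ is almost surely constant and the claim is trivial. Otherwise, center $m$ under the law $Q$ of $Z$, and put $dP=(1+\epsilon m)\,dQ$ for small $\epsilon>0$. These laws are ordered. The odds ratio of an upper half-line $A$ satisfies

$$1\le\frac{1+\epsilon E(m\mid A)}{1+\epsilon E(m\mid A^c)}\le\Gamma_\epsilon:=1+\frac{\epsilon s}{1-\epsilon\|m\|_\infty}.$$

Lemma S1 and Theorem 3.2(a) give, for $Z,Z'$ iid from $Q$,

$$E[w(Z,Z')\{1+\epsilon m(Z)\}]\le\Gamma_\epsilon\,E[w(Z,Z')\{1+\epsilon m(Z')\}].$$

Subtract $E\,w(Z,Z')$, divide by $\epsilon$, and let $\epsilon\downarrow0$. ∎

### A.5: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\rho$ be bounded, concave and nondecreasing on $[0,\infty)$, with $\rho(0)=0$. Such a function is subadditive, so $\rho(q_id)$ is a pseudometric. Under $H_0$, both $q_i$ and the member with the larger outcome are fixed. Theorem 3.2(b) gives $E\{\rho(W_i)B_i\}\le\Gamma E\{\rho(W_i)(1-B_i)\}$, that is,

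$$E\{\rho(W_i)(B_i-p)\}\le0.\tag{S5}$$

(a) The $i$th factor of $M_\lambda$ equals $1+\rho_\lambda(W_i)(B_i-p)$, where

$$\rho_\lambda(x)=\frac{e^{\lambda x}-1}{1-p+pe^{\lambda x}}=\frac{\operatorname{expit}(L+\lambda x)-p}{p(1-p)}$$

and $\operatorname{expit}(x)=e^x/(1+e^x)$. Since expit is increasing and concave on $[0,\infty)$, (S5) applies to $\rho_\lambda$. The factors are nonnegative and independent, so $E(M_\lambda)\le1$ and $E(M)\le1$. Markov's inequality proves (a).

(b) Write $b=b_I$ and $X_i=W_i(B_i-p)$. Put

$$\mu=-\sum_iE(X_i),\qquad s^2=\sum_i\operatorname{Var}(X_i),\qquad v=p(1-p)\sum_iE(W_i^2).$$

Taking $\rho(x)=\min(x,b)$ in (S5) gives $\mu\ge0$. Taking $\rho(x)=x-x^2/(2b)$ on $[0,b]$, constant thereafter, gives

$$E\{W_i^2(p-B_i)\}\le2b\,E\{W_i(p-B_i)\}.$$

Since $(B_i-p)^2=p(1-p)+(2p-1)(p-B_i)$ and $0<2p-1<1$,

$$s^2\le\sum_iE(X_i^2)\le v+2b\mu.\tag{S6}$$

Thus the classical variance can be too small only when the mean has slack.

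We have $\operatorname{Var}(\sum_iW_i^2)\le b^2\sum_iE(W_i^2)$, so $p(1-p)\sum_iW_i^2/v\to1$ in probability. Fix $0<c<\Phi^{-1}(1-\alpha)$. The rejection probability is then at most

$$P\Big\{\sum_i(X_i-EX_i)\ge c\sqrt v+\mu\Big\}+o(1).$$

For large $I$, we have $cb\le\sqrt v$, so (S6) gives $(c\sqrt v+\mu)^2\ge c^2(v+2b\mu)\ge c^2s^2$. The threshold is therefore at least $c\max(s,\sqrt v)$.

Consider a subsequence along which $s^2/v$ converges in $[0,\infty]$. If the limit is zero, Chebyshev's inequality shows that the probability tends to zero. Otherwise $b/s\to0$, and the Lindeberg central limit theorem bounds its limit superior by $1-\Phi(c)$. Letting $c\uparrow\Phi^{-1}(1-\alpha)$ proves (b).

For the converse, use the labeling rule and three-point laws of Appendix A.2 in every pair. Give the member with law $P$ the larger fixed outcome. Then $E(W_iB_i)>\Gamma E\{W_i(1-B_i)\}>0$. By Theorem 4.2, whose proof does not use the triangle inequality, both tests reject with probability tending to one. ∎

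*Proof of Theorem 4.2.* Put $f_I(\lambda)=I^{-1}\log M_\lambda$, and let $f(\lambda)$ be the expectation in (8). These functions are concave and vanish at zero. Each summand of $\log M_\lambda$ is $\lambda$-Lipschitz in $W_i$ and $W_i$-Lipschitz in $\lambda$. By the strong law, almost surely $f_I\to f$ locally uniformly and

$$f_I'(0)=I^{-1}\sum_iW_i(B_i-p)\to f'(0)=E\{W_1^*(B_1-p)\}.$$

Since $f(\lambda)\le-\lambda E\{W_1^*(1-B_1)\}-\log p$, there is $\lambda_0$ with $f(\lambda_0)<0$. By concavity, eventually $f_I<0$ on $[\lambda_0,\infty)$. Hence $\sup f_I\to\sup f$.

We have $I^{-1}\log M\le\sup f_I$. Restricting the integral in (7) to a small interval around a maximizer of $f$ gives the matching lower limit. Thus $I^{-1}\log M\to\sup f$, which proves (8).

The sign of $f'(0)$ is that of $\Gamma_*-\Gamma$, and the right side of (6) is nonnegative and $O(\sqrt I)$. This gives the design sensitivity of (6). If $f'(0)>0$, then $\sup f>0$ and $\widehat p\to0$. If $f'(0)<0$, then eventually $f_I\le0$ everywhere, so $\widehat p=1$. ∎

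### A.6: Proof of Theorem 4.3

(a) Given all covariates and outcomes, the treatments are independent with laws $P_{\mathbf x_i,Y_{ij}}$. If $\Gamma\ge\Gamma^\dagger$, these laws almost surely satisfy Condition 1. The conditional law of the data is then one allowed under $H_0$. The conditional rejection probability is at most $\alpha$, and so is the power.

Now let $\Gamma<\Gamma^\dagger$. Take a countable algebra that generates the measurable subsets of $\mathcal S$. Every measurable set can be approximated in $(P+Q)$-measure by members of this algebra, so it suffices to check (3) on the algebra. Let $Y^+\ge Y^-$ be the two outcomes in a pair. There is then a set $A$ for which the event

$$P_{\mathbf x,Y^+}(A)\,P_{\mathbf x,Y^-}(A^c)>\Gamma\,P_{\mathbf x,Y^+}(A^c)\,P_{\mathbf x,Y^-}(A)$$

has positive probability. Dichotomize by $A$, and let $q_i$ indicate this event. Then $E\{W_i(B_i-p)\}>0$. By the law of large numbers, (6) rejects with probability tending to one.

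(b) Fix an integer $K>4C$. Let there be no covariates, let $Y$ be Bernoulli$(1/2)$, and let $\mathcal S=\{0,\dots,K\}$. Let $P$ and $Q$ be the laws of $Z$ given $Y=1$ and $Y=0$. For small $\delta,\epsilon>0$, put

$$Q(\{k\})=\epsilon4^{-k},\qquad P(\{k\})=\Gamma\epsilon4^{-k}(1+\delta2^k)\qquad(1\le k\le K),$$

with the remaining mass at zero. Half of the pairs have $q_i=1$. Define

$$H(a,b)=\sup_{\lambda\ge0}\{\lambda a-(a+b)\log(1-p+pe^\lambda)\}.$$

This function is continuous for $a,b>0$, is homogeneous of degree one, and vanishes when $a\le\Gamma b$. When $a>\Gamma b$, the supremum is attained at $e^\lambda=a/(\Gamma b)$. Substitution and Taylor expansion give

$$H(\Gamma b(1+x),b)=b\,\chi(x),\qquad \chi(x)\sim px^2/2\quad\text{as }x\downarrow0.$$

By (8), dichotomization by $A$ has slope $\Upsilon_A=H\{P(A)Q(A^c),P(A^c)Q(A)\}$. If $A$ is empty or contains zero, this vanishes for small $\epsilon$. Otherwise, put $b_A=\sum_{k\in A}4^{-k}$ and $c_A=\sum_{k\in A}2^{-k}$. Comparing each sum with its largest term gives $c_A^2\le4b_A$. Hence, as $\delta\downarrow0$,

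$$\lim_{\epsilon\downarrow0}\Upsilon_A/\epsilon=b_A\,\chi(\delta c_A/b_A)\le\{4+o(1)\}\,p\delta^2/2.$$

For the weighted test, label the higher dose, and take $\kappa(0)=0$ and $\kappa(k)=\log(1+\delta2^k)$ for $k\ge1$. Evaluate the expectation in (8) at $\lambda=1$. Pairs with two nonzero doses contribute $O(\epsilon^2)$. For pairs with doses $\{0,k\}$, the weight $\kappa(k)$ is the limiting maximizer in $H$. Therefore

$$\liminf_{\epsilon\downarrow0}\Upsilon/\epsilon\ge\sum_{k=1}^K4^{-k}\chi(\delta2^k)=\{K+o(1)\}\,p\delta^2/2.$$

There are finitely many sets $A$, and $K>4C$. Choosing first $\delta$ and then $\epsilon$ small enough proves (b). ∎
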